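# Self-Tuning Dual Networks for the Assignment Problem With Convergence Time Logarithmic in the Cost Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— The improved dual neural network (IDNN) of Hu and Wang solves an $n\times n$ assignment problem when the solution is unique and a parameter $q$ does not exceed an unknown cost gap $\delta$. This brief presents a continuous-time network and a discrete-time network in which one extra neuron sets the gain $1/q$ by feedback. If the solution is unique, both are Lyapunov stable and output it exactly after finite time, from every initial state with positive gain. For costs bounded by $C$ and a standard initial state, they need time $O(n^2\log(n+C/\delta))$ and $O(n^3\log(n+C/\delta))$ steps, respectively. If there are ties, the same bounds hold for reaching an output that can be rounded to a permutation and has only optimal roundings. In contrast, for large $C/\delta$ the IDNN needs time $\Omega(nC/\delta)$ in the worst case, whichever admissible $q$ is chosen. In continuous time, no rule that keeps the gain above a prescribed positive level improves the new worst-case dependence on $\delta$ by more than a constant factor.**

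***Index Terms*— Assignment problem, convergence time, dual neural network, finite-time convergence, gain feedback.**

## I. Introduction

The assignment problem asks for a one-to-one matching of $n$ entities with $n$ slots at the least total cost. Fast sequential algorithms for it are classical. Recurrent neural networks are of interest because they consist of simple units that operate in parallel.

Early assignment networks rely on a temperature parameter [1], [2]. The primal–dual network in [3] avoids it at the price of $n^2+2n$ neurons, and the network in [4] has $2n$ neurons but a discontinuous activation function. In [5], Hu and Wang obtained a network with $2n$ neurons, a continuous activation function, and constant parameters, namely the *improved dual neural network* (IDNN). Their main results [5, Ths. 2 and 3] give stability and asymptotic convergence when the solution is unique and a parameter $q$ is small enough. They give no bound on the convergence time, and they identify the choice of $q$ as the chief drawback of the method.

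The IDNN is a dual gradient method for quadratically regularized optimal transport, which is now better understood. The exact threshold for the regularization is given in [6], but it depends on the unknown solution. Linear convergence at a fixed regularization is proved for continuous marginals in [7], and with explicit constants for continuous and semi-discrete problems in [8]. These results do not remove the need to choose $q$.

In this brief, the gain $\gamma=1/q$ becomes a state variable. The resulting networks are autonomous, and their constants depend only on $n$. For problems with a unique solution, we remove the hypothesis on $q$ and replace asymptotic convergence by exact convergence within an explicit time, which is logarithmic in the cost gap (Theorem 1). We prove a matching continuous-time lower bound for rules with gain bounded below (Theorem 2). We also determine the worst-case time of the original IDNN, which is exponential in the bit length of the costs (Theorem 3 and Section V).

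Reducing a regularization gradually while preserving the dual prices is a known idea. It appears as $\varepsilon$-scaling in the auction algorithm [9] and in Sinkhorn's algorithm [10], and steepest descent is coupled with a varying approximation parameter in [11]. It does not by itself ensure convergence: for annealed Sinkhorn iterations, every summable decreasing temperature schedule fails on some transport problem [12]. What is new here is the feedback law and its analysis. The analysis rests on the fact that, once the constraint violation is small, integrality gives a contraction rate that depends on neither the costs nor the gain.

## II. Problem Formulation

Let $n\ge2$. We identify $n\times n$ matrices with vectors, and write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for an all-ones vector. Let $\mathbf A$ map a matrix to its row sums followed by its column sums. Thus $(\mathbf A^T\mathbf z)_{ij}=u_i+v_j$ for $\mathbf z=(\mathbf u,\mathbf v)$, and $\|\mathbf A\|^2=2n$. For a real cost matrix $\mathbf c$, the assignment problem is

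$$\text{minimize }\ \langle\mathbf c,\mathbf x\rangle\qquad\text{s.t. }\ \mathbf{Ax}=\mathbf 1,\quad x_{ij}\in\{0,1\}.\tag{1}$$

Let $\mathcal V$ be the set of permutation matrices and $\mathcal V^*$ the set of solutions. Let $\ell(\mathbf P,\mathbf P')$ be the number of rows in which two permutation matrices differ. The *cost gap* is

$$\delta=\min_{\mathbf P\in\mathcal V\setminus\mathcal V^*}\ \max_{\mathbf P^*\in\mathcal V^*}\frac{\langle\mathbf c,\mathbf P-\mathbf P^*\rangle}{\ell(\mathbf P,\mathbf P^*)}$$

with $\delta=\infty$ if $\mathcal V^*=\mathcal V$. For a unique solution, $\delta$ is the upper bound on $q$ in [5, eq. (3)]. For integer costs, $\delta\ge1/n$.

For $\mathbf x\in[0,1]^{n\times n}$, the *residual* is $\mathbf r=\mathbf{Ax}-\mathbf 1$. A *rounding* of $\mathbf x$ is a permutation matrix $\mathbf P$ with $\lfloor x_{ij}\rfloor\le P_{ij}\le\lceil x_{ij}\rceil$ for all $i,j$.

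We regard rows and columns as the vertices of a bipartite graph, and entries $e=(i,j)$ as its edges. For a vertex set $S$, let $r[S]$ be the sum of the residuals of its rows minus that of its columns. Let $\sigma(S)$ be its number of rows minus its number of columns. Then

$$r[S]+\sigma(S)=\sum_{i\in S,\,j\notin S}x_{ij}-\sum_{i\notin S,\,j\in S}x_{ij},\qquad |r[S]|\le\tfrac12\|\mathbf r\|_1.\tag{2}$$

The inequality holds because $r[S]$ changes sign when $S$ is replaced by its complement.

The activation function is $g(s)=\min\{1,\max\{0,s\}\}$, applied entrywise.

*Lemma 1:* Let $\mathbf x=g(\mathbf a)$ with $\mathbf a=\theta\mathbf 1+\mathbf A^T\mathbf z-\gamma\mathbf c$, where $\gamma>0$ and $\theta$ is real.

1) If $\|\mathbf r\|_1<2$, then $\mathbf x$ has a rounding.
2) If $\gamma\delta\ge1$, then every rounding of $\mathbf x$ solves (1).
3) If $\mathbf x\in\mathcal V$, then $\mathbf x$ is the unique solution of (1), and $\gamma\delta\ge1$.

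*Proof:* By Hoffman's theorem on flows with integer bounds [13, Ch. 11], a rounding exists if, for every $S$,

$$\sigma(S)\le\sum_{i\in S,\,j\notin S}\lceil x_{ij}\rceil-\sum_{i\notin S,\,j\in S}\lfloor x_{ij}\rfloor .$$

By (2), the right side exceeds $\sigma(S)-1$. It is an integer, so 1) follows.

All permutation matrices satisfy

$$\gamma\langle\mathbf c,\mathbf P-\mathbf P'\rangle=\langle\mathbf a,\mathbf P'-\mathbf P\rangle.\tag{3}$$

If $\mathbf P$ is a rounding, then $a_e>0$ where $P_e=1$, and $a_e<1$ where $P_e=0$. Hence (3) is less than $\ell(\mathbf P,\mathbf P')$ for every $\mathbf P'\ne\mathbf P$. If $\mathbf P\notin\mathcal V^*$, this gives $\gamma\delta<1$, which proves 2).

If $\mathbf x\in\mathcal V$, then $a_e\ge1$ where $x_e=1$, and $a_e\le0$ elsewhere. With $\mathbf P'=\mathbf x$, (3) is at least $\ell(\mathbf P,\mathbf x)$ for every $\mathbf P$. This proves 3). ∎

## III. Two Networks

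### A. Architecture

The continuous-time IDNN of [5] is

$$\tau\dot{\mathbf z}=-\mathbf r,\qquad\mathbf x=g(\mathbf A^T\mathbf z-\mathbf c/q)\tag{4}$$

where $\tau>0$. Its discrete-time version is $\mathbf z(k+1)=\mathbf z(k)-\beta\mathbf r(k)$ with $0<\beta<1/n$. By Lemma 1, an equilibrium can output a solution of (1) only if $q\le\delta$. We call such $q$ *admissible*.

Put $\theta=1/n$ and $\kappa_0=1/(2n^2)$. The proposed networks have state $(\mathbf z,\gamma)$ with $\gamma>0$, and are defined as follows.

1) Continuous-time state equations:

$$\tau\dot{\mathbf z}=\kappa\mathbf z-\mathbf r,\qquad\tau\dot\gamma=\kappa\gamma.\tag{5}$$

2) Discrete-time state equations, with $0<\beta\le1/(3n)$:

$$\mathbf z(k+1)=(1+\beta\kappa(k))\mathbf z(k)-\beta\mathbf r(k),\qquad\gamma(k+1)=(1+\beta\kappa(k))\gamma(k).\tag{6}$$

3) Output and feedback equations, common to both:

$$x_{ij}=g(a_{ij}),\qquad a_{ij}=\theta+u_i+v_j-\gamma c_{ij},\qquad m=\min_{i,j}\operatorname{dist}(a_{ij},[0,1]),$$

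$$\kappa=\kappa_0\min\bigl\{g(1-m),\ 1-2g(2n\|\mathbf r\|^2-1)\bigr\}.\tag{7}$$

The feedback lowers the gain when the constraints are badly violated and raises it when they are nearly satisfied. It switches off once the output is a permutation with a sufficient margin $m$. The bias $\theta$ drives small output entries to zero in finite time.

The quantity $\sum_iu_i-\sum_jv_j$ obeys the same equation as $\gamma$. If it is initially positive, it can serve as the gain, and $2n$ neurons suffice.

### B. Comparison With Existing Neural Networks

Table I compares the structures. Relative to the IDNN, the new networks need a circuit for the scalar (7) and one multiplier per neuron. We are not aware of a convergence time polynomial in $n$ and $\log(C/\delta)$ for any earlier network in the table.

**TABLE I. Comparison of Assignment Networks**

| Network | Neurons | Activation | Regularization to be chosen |
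|---|---|---|---|
| Primal and dual networks [2] | $n^2$ and $2n$ | Continuous | Temperature schedule |
| Primal–dual network [3] | $n^2+2n$ | Continuous | None |
| Heaviside network [4] | $2n$ | Discontinuous | None |
| IDNN [5] | $2n$ | Continuous | $q\le\delta$ |
| Networks (5) and (6) | $2n+1$ | Continuous | None |

Among related iterative methods, max-product belief propagation needs a number of iterations inversely proportional to the optimality gap in the worst case [14], [15]. The bound in [16] for a restarted primal–dual method is linear in the largest integer cost. The first-order method in [17] has polylogarithmic dependence on the data and the accuracy. Its general bound, applied to (1), is $O(n^5)$ gradient steps up to logarithmic factors, on $n^2$ variables and inside a variable-fixing loop. Network (6) takes $O(n^3)$ steps up to a logarithmic factor and has no outer loop. Each step costs $O(n^2)$ operations, so no advantage over sequential combinatorial algorithms is claimed.

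## IV. Stability and Convergence Results

### A. Preliminaries

We take $\tau=1$, and for discrete-time networks *time* means $t=k\beta$. A state is called *settled* if its output is a permutation matrix. Write

$$\rho=\|\mathbf r\|^2,\qquad\mu=4\sin^2\frac{\pi}{4n}\ge\frac2{n^2}.$$

Note that $\rho<2/n$ implies $\|\mathbf r\|_1<2$. By (7), $|\kappa|\le\kappa_0$, and

$$\kappa=-\kappa_0\ \text{ if }\rho\ge\frac1n,\qquad\kappa=\kappa_0\,g(1-m)\ \text{ if }\rho\le\frac1{2n}.\tag{8}$$

The right side of (5) is locally Lipschitz with linear growth. Hence solutions are unique, exist for all $t\ge0$, and keep $\gamma>0$. They satisfy

$$\dot{\mathbf a}=\kappa(\mathbf a-\theta\mathbf 1)-\mathbf A^T\mathbf r.\tag{9}$$

Let $\mathbf D$ be the diagonal projection onto the entries with $0<x_e<1$. Along any continuously differentiable path, $\dot{\mathbf x}=\mathbf D\dot{\mathbf a}$ almost everywhere, because $\dot a_e=0$ at almost every time at which $a_e\in\{0,1\}$.

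In discrete time, $|\beta\kappa|\le1/48$. Marking the next iterate by $+$, a step of (6) is a gradient step followed by a dilation:

$$\tilde{\mathbf a}=\mathbf a-\frac\beta\lambda\mathbf A^T\mathbf r,\qquad\mathbf a^+-\theta\mathbf 1=\lambda(\tilde{\mathbf a}-\theta\mathbf 1),\qquad\lambda=1+\beta\kappa.\tag{10}$$

Here $\beta/\lambda\le1/(2n)$. We use the standard *descent inequality*: if a function of $\mathbf z$ has a $2n$-Lipschitz gradient, equal to $\mathbf r$ at the current point, then the gradient step in (10) lowers it by at least $\beta\rho/(2\lambda)$.

One such function is

$$H=\sum_e\int_\theta^{a_e}(g(s)-\theta)\,ds.$$

It is convex in $\mathbf a$, nonnegative, and zero at $\mathbf a=\theta\mathbf 1$. Its gradient in $\mathbf z$ is $\mathbf A(\mathbf x-\theta\mathbf 1)=\mathbf r$.

*Lemma 2:* If $\|\mathbf r\|_1<2$, then every $\boldsymbol\zeta\in\mathbb R^{2n}$ satisfies

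$$\|\mathbf D\mathbf A^T\boldsymbol\zeta\|^2\ge\mu\bigl(\|\boldsymbol\zeta\|^2-\|\boldsymbol\zeta-\mathbf r\|^2\bigr).$$

*Proof:* Consider the graph on all $2n$ vertices whose edges are the fractional entries of $\mathbf x$. The kernel of $\mathbf D\mathbf A^T$ has one basis vector for each component $S$, equal to $1$ on its rows and $-1$ on its columns. All entries between $S$ and its complement are $0$ or $1$. By (2), $r[S]$ is therefore an integer of absolute value less than $1$, and so it is zero. Thus $\mathbf r$ is orthogonal to the kernel. Consequently, the projection of $\boldsymbol\zeta$ onto the kernel has norm at most $\|\boldsymbol\zeta-\mathbf r\|$.

After a sign change of the column coordinates, $\mathbf{ADA}^T$ is the Laplacian of this graph. By Fiedler's theorem [18], the smallest positive Laplacian eigenvalue of a connected graph on $N\ge2$ vertices is at least $4\sin^2(\pi/(2N))$. Hence all positive eigenvalues of $\mathbf{ADA}^T$ are at least $\mu$, and the claim follows. ∎

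The next lemma uses the known proximity argument for cycle-free flows (see, e.g., [17, Lemma 3.3]).

*Lemma 3:* In the setting of Lemma 1, suppose that (1) has a unique solution $\mathbf x^*$ and $\gamma\delta\ge1$. Then $\mathbf d=\mathbf x-\mathbf x^*$ satisfies $\|\mathbf d\|_\infty\le\|\mathbf r\|_1/2$ and $\mu\|\mathbf d\|^2\le\rho$.

*Proof:* Draw an arc from row $i$ to column $j$ if $d_{ij}>0$. In this case $x^*_{ij}=0$ and $a_{ij}>0$. Draw the opposite arc if $d_{ij}<0$. In this case $x^*_{ij}=1$ and $a_{ij}<1$. Exchanging the entries of $\mathbf x^*$ along a directed cycle would give $\mathbf P\ne\mathbf x^*$ with $\langle\mathbf a,\mathbf x^*-\mathbf P\rangle<\ell(\mathbf P,\mathbf x^*)$. By (3), this contradicts $\gamma\delta\ge1$.

The vertices can therefore be ordered so that all arcs point forward. Let $S_k$ consist of the first $k$ vertices, and put $F_k=r[S_k]$. Since $\mathbf r=\mathbf{Ad}$, the number $F_k$ is the sum of $|d_e|$ over the arcs leaving $S_k$. Every arc leaves some $S_k$. This gives the first claim by (2), and also $\|\mathbf d\|^2\le\sum_kF_k^2$. Since $F_0=F_{2n}=0$, the discrete Wirtinger inequality [19] gives

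$$\mu\sum_kF_k^2\le\sum_{k=1}^{2n}(F_k-F_{k-1})^2=\rho.\qquad∎$$

*Lemma 4:* In (5) or (6), if $\rho\le1/n$ at time $t_0$, then there is a time $t_1\le t_0+2n^2$ from which on $\rho\le1/(2n)$.

*Proof:* If $\rho<2/n$, then $\sum_ex_e\le n+1$ by (2). Hence

$$\|\mathbf x-\theta\mathbf 1\|^2\le(1-2/n)\sum_ex_e+1\le n.$$

The vector $\mathbf f=\kappa\mathbf D(\mathbf x-\theta\mathbf 1)$ then satisfies $\|\mathbf f\|^2\le\nu$, where $\nu=1/(4n^3)$.

For (5), put $\mathbf y=\mathbf D\mathbf A^T\mathbf r$, so that $\dot{\mathbf x}=\mathbf f-\mathbf y$. While $\rho<2/n$, Lemma 2 gives, almost everywhere,

$$\dot\rho=2\langle\mathbf y,\mathbf f-\mathbf y\rangle\le\|\mathbf f\|^2-\|\mathbf y\|^2\le\nu-\mu\rho\le-\frac1{n^2}\Bigl(\rho-\frac1{3n}\Bigr).$$

Thus $\rho$ stays at most $1/n$, and it is at most $1/(2n)$ from time $t_0+n^2\ln4$ on.

For (6), consider a step with $\rho\le1/n$, and solve (9) with $\kappa$ and $\mathbf r$ frozen at their current values. The solution $\mathbf a(s)$ reaches $\mathbf a^+$ at $h=\kappa^{-1}\ln(1+\beta\kappa)$, with $h=\beta$ if $\kappa=0$. We have $48\beta/49\le h\le1/(2n)$.

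Let $\mathbf r(s)$, $\mathbf D(s)$, and $\mathbf f(s)$ refer to this path, and put $\mathbf y(s)=\mathbf D(s)\mathbf A^T\mathbf r$. Then $\mathbf r(s)-\mathbf r=\mathbf A\int_0^s(\mathbf f-\mathbf y)$. Since $2nh\le1$, the Cauchy–Schwarz inequality gives, for $s\le h$,

$$\|\mathbf r(s)-\mathbf r\|^2\le\int_0^s\|\mathbf f-\mathbf y\|^2.\tag{11}$$

Also, $\langle\mathbf r,\mathbf r(s)-\mathbf r\rangle=\int_0^s\langle\mathbf y,\mathbf f-\mathbf y\rangle$. Therefore

$$\|\mathbf r(s)\|^2\le\rho+\int_0^s\bigl(\|\mathbf f\|^2-\|\mathbf y\|^2\bigr).\tag{12}$$

As $\rho+h\nu<2/n$, continuity shows that $\|\mathbf r(s)\|^2<2/n$ and $\|\mathbf f(s)\|^2\le\nu$ on all of $[0,h]$.

Let $Y=\int_0^h\|\mathbf y\|^2$. Apply Lemma 2 at $\mathbf a(s)$ with $\boldsymbol\zeta=\mathbf r$, and use (11). This yields

$$Y\ge\frac{2h}{n^2}(\rho-2h\nu-2Y).$$

Since $2h/n^2\le1/8$, it follows that $Y\ge h\rho/n^2-h\nu/5$. Substituting into (12) and using $6\nu/5\le1/(3n^3)$, we obtain

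$$\rho^+-\frac1{3n}\le\Bigl(1-\frac h{n^2}\Bigr)\Bigl(\rho-\frac1{3n}\Bigr).$$

So $\rho$ stays at most $1/n$. It is permanently at most $1/(2n)$ after a further time of at most $\frac{49}{48}n^2\ln4+\beta\le2n^2$. ∎

### B. Main Results

*Theorem 1:* Consider network (5), or network (6) with $0<\beta\le1/(3n)$. Let $\mathbf c$, $\mathbf z(0)$, and $\gamma(0)=\gamma_0>0$ be arbitrary. Put $B=\max_{i,j}|u_i(0)+v_j(0)-\gamma_0c_{ij}|$ and

$$T=8n^2\ln\Bigl[2n(1+B)\Bigl(1+\frac1{\gamma_0\delta}\Bigr)\Bigr].$$

1) At every time $t\ge T$, the output has a rounding, and every rounding solves (1).
2) If (1) has a unique solution $\mathbf x^*$, then $\mathbf x=\mathbf x^*$ at every time $t\ge T$. In this case the state converges to an equilibrium, every equilibrium is Lyapunov stable, and $\sup_t\gamma=O(n^{5/2}\max\{\gamma_0,1/\delta\})$.

*Proof:* Put $K=1/\kappa_0=2n^2$. We bound the durations $T_1,\dots,T_4$ of four successive phases, and then treat settled states.

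*Phase 1: reaching $\rho\le1/n$.* While $\rho>1/n$, we have $\kappa=-\kappa_0$. Convexity gives $\langle\mathbf x-\theta\mathbf 1,\mathbf a-\theta\mathbf 1\rangle\ge H$. For (5), it follows from (9) that

$$\dot H\le-\kappa_0H-\rho\le-\kappa_0(H+n).$$

For (6), $\lambda=1-\beta\kappa_0$. Convexity and the descent inequality give

$$H(\mathbf a^+)\le\lambda H(\tilde{\mathbf a})\le\lambda H(\mathbf a)-\frac\beta{2n}$$

that is, $H^++n\le(1-\beta\kappa_0)(H+n)$. Initially $H\le n^2B$, and always $H\ge0$. Hence $T_1\le K\ln(1+nB)$ in both cases.

*Phase 2: reaching $\rho\le1/(2n)$ permanently.* Lemma 4 gives $T_2\le K$. From then on, $\|\mathbf r\|_1\le1$ and $\kappa\ge0$. If the output has no fractional entry, then $\mathbf r$ is an integer vector of norm less than $1$, so $\mathbf r=\mathbf 0$ and the state is settled. Thus every later unsettled state has $m=0$ and, by (8), $\kappa=\kappa_0$.

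*Phase 3: reaching $\gamma\delta\ge1$.* During the first two phases, $\ln\gamma$ falls by at most $\frac{48}{47}(T_1+T_2)/K$. While $\gamma\delta<1$, the state is unsettled by Lemma 1, so $\ln\gamma$ now grows at a rate of at least $\frac{48}{49}\kappa_0$. Hence

$$T_3\le\frac{49}{48}K\ln\Bigl(1+\frac1{\gamma_0\delta}\Bigr)+\frac{49}{47}(T_1+T_2)+\beta$$

where $\beta$ is read as $0$ for (5). Afterwards, $\gamma\delta\ge1$ and $\|\mathbf r\|_1\le1$ hold forever. By Lemma 1, so does the conclusion of part 1).

*Phase 4: reaching $\mathbf x^*$.* Assume that the solution is unique. Put $b_e=a_e$ if $x_e^*=0$, and $b_e=1-a_e$ if $x^*_e=1$. Then $|d_e|=g(b_e)$. Lemma 3 gives $|d_e|\le1/2$, so $|d_e|$ equals the positive part $(b_e)_+$.

Let $W=\|\mathbf b_+\|$. As a function of $\mathbf z$, $W^2/2$ has a $2n$-Lipschitz gradient, which equals $\mathbf{Ad}=\mathbf r$ on the trajectory. By Lemma 3,

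$$\rho\ge\mu W^2\ge4\kappa_0W^2,\qquad W\le\sqrt n/2.$$

While $W>0$, we have $\kappa=\kappa_0$. For (5), equation (9) and $1-\theta\ge\theta$ give

$$W\dot W\le\kappa_0W^2-\kappa_0\theta\|\mathbf d\|_1-\rho.$$

Since $\|\mathbf d\|_1\ge W$, this implies $\dot W\le-\kappa_0(W+\theta)$.

For (6), the descent inequality gives $\tilde W^2\le(1-4\beta\kappa_0/\lambda)W^2$. Hence

$$\lambda\tilde W\le(\lambda-2\beta\kappa_0)W=(1-\beta\kappa_0)W.$$

The dilation in (10) gives $b_e^+\le\lambda\tilde b_e-\beta\kappa_0\theta$. For any $\mathbf p\ge\mathbf 0$ and $s>0$ with $(\mathbf p-s\mathbf 1)_+\ne\mathbf 0$, expanding the square shows that $\|(\mathbf p-s\mathbf 1)_+\|+s\le\|\mathbf p\|$. Therefore either $W^+=0$ or

$$W^++\theta\le(1-\beta\kappa_0)(W+\theta).$$

In both networks, $W$ thus reaches zero within

$$T_4\le K\ln(1+n^{3/2}/2)+\beta\le\tfrac32K\ln n+\beta.$$

Adding the four bounds and using $2\beta\le K/24$, we obtain

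$$\sum_{i=1}^4T_i\le K\Bigl[2.1+3.6\ln n+2.1\ln(1+B)+1.1\ln\Bigl(1+\frac1{\gamma_0\delta}\Bigr)\Bigr]\le T.$$

*Settled states.* At a settled state, $\mathbf r=\mathbf 0$ and $\kappa\ge0$. Multiplying the state by $\omega\ge1$ leaves the output unchanged and increases $m$ by at least $(\omega-1)/n$, because $|a_e-\theta|\ge1/n$ for every $e$. So the subsequent trajectory is the settled state multiplied by a nondecreasing factor $\omega$, and the output remains $\mathbf x^*$.

Let $\psi$ be the value of $g(1-m)$ at the settled state. Growth has stopped once $\omega\ge1+n\psi$, and a discrete step multiplies $\omega$ by at most $1+\psi$. Thus

$$1\le\omega\le(1+n\psi)(1+\psi).\tag{13}$$

The state therefore converges, and its limit is an equilibrium by continuity.

Any equilibrium has $\kappa=0$ and $\mathbf r=\mathbf 0$, and hence $m\ge1$. All nearby states are settled, and their $\psi$ tends to zero with their distance from the equilibrium. So (13) proves Lyapunov stability.

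Finally, $\gamma\le3\max\{\gamma_0,1/\delta\}$ through Phase 3. Phase 4 multiplies $\gamma$ by $O(n^{3/2})$, and (13) contributes a factor $O(n)$. ∎

If $|c_{ij}|\le C$ with $C>0$, the *standard initial state* $\mathbf z(0)=\mathbf 0$, $\gamma_0=1/C$ gives

$$T\le8n^2\ln\bigl(4n(1+C/\delta)\bigr).$$

Network (6) with $\beta=1/(3n)$ then needs at most $\lceil3nT\rceil$ steps.

If (1) has several solutions, the state never settles and the gain grows without bound. Extracting a rounding is then an unweighted matching problem. For integer costs, this can be avoided by a random perturbation.

*Corollary 1:* Let the costs be integers with $|c_{ij}|\le C$, where $C\ge1$. Run either network from the standard initial state for the costs $nL\mathbf c+\tilde{\mathbf c}$, where the $\tilde c_{ij}$ are independent and uniform on $\{1,\dots,L\}$. With probability at least $1-n^2/L$, the output equals a solution of (1) from time $O(n^2\log(nCL))$ on.

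*Proof:* The perturbation changes the cost difference of two permutations by less than $nL$, so every perturbed optimum solves (1). The isolating lemma [20] states that such weights on $n^2$ elements give any fixed nonempty set family a unique lightest member with probability at least $1-n^2/L$. Apply it to $\mathcal V^*$, and use Theorem 1 with the perturbed gap, which is at least $1/n$. ∎

We next show that the term $n^2\ln(1/(\gamma_0\delta))$ cannot be avoided by another schedule or feedback law with gain bounded below.

*Theorem 2:* Let $0<\gamma_{\min}\le\gamma_0$ and $0<\delta<1/\gamma_0$. There exist a problem with a unique solution and gap $\delta$, and an initial point $\mathbf z(0)$, with the following property. Let $\kappa$ in (5) be replaced by any locally integrable function of time for which $\gamma(0)=\gamma_0$ and $\gamma(t)\ge\gamma_{\min}$. Then rounding each output entry to a nearest integer does not give the solution before time

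$$T_*=\frac{n^2}{\pi^2}\ln\frac1{\gamma_0\delta}.$$

*Proof:* Index rows and columns modulo $n$. Label the entry $(i,i)$ by $2i$ and the entry $(i,i+1)$ by $2i+1$. These entries form a cycle, with labels $k$ modulo $2n$. Give cost $0$ to even labels, cost $\delta$ to odd labels, and cost $M=(4n+2T_*+1)/\gamma_{\min}$ to all other entries. Since $M\ge n\delta$, the identity is the unique solution and the gap is $\delta$.

Put $\mathbf w=\mathbf z/\gamma$ and $s_k=(\mathbf A^T\mathbf w-\mathbf c)_k$. Then $\dot{\mathbf w}=-\mathbf r/\gamma$ and $x_k=g(\theta+\gamma s_k)$. The only constraint on the numbers $s_k$ is $\sum_k(-1)^ks_k=n\delta$. We may therefore choose

$$s_k(0)=(-1)^k\Bigl(\frac\delta2+\frac1{\gamma_0}\sin\frac{\pi k}n\Bigr).$$

Solving along the cycle gives such a $\mathbf w(0)$ with $\|\mathbf w(0)\|_\infty\le2n/\gamma_0$.

While the outputs off the cycle vanish, $\|\mathbf r\|_\infty\le1$, and so $\|\mathbf w(t)\|_\infty\le(2n+t)/\gamma_{\min}$. For $t\le T_*$, this gives $a_e\le\theta-1<0$ off the cycle. Those outputs therefore vanish on $[0,T_*]$, and on this interval

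$$\dot s_k=-(x_{k-1}+2x_k+x_{k+1}-2)/\gamma.$$

Let $\Delta_k=(-1)^k(s_k-s_{-k})$, so that $\Delta_0=\Delta_n=0$. As $g$ is nondecreasing and $1$-Lipschitz, $(-1)^k(x_k-x_{-k})=\gamma\alpha_k\Delta_k$ with measurable $\alpha_k(t)\in[0,1]$. Hence

$$\dot\Delta_k=\alpha_{k-1}\Delta_{k-1}-2\alpha_k\Delta_k+\alpha_{k+1}\Delta_{k+1},\qquad0<k<n.$$

The off-diagonal coefficients and the initial values are nonnegative, so these $\Delta_k$ remain nonnegative. The function $\xi=\sum_{k=1}^{n-1}\Delta_k\sin(\pi k/n)$ satisfies $\xi(0)=n/\gamma_0$ and

$$\dot\xi=-4\sin^2\frac\pi{2n}\sum_{k=1}^{n-1}\alpha_k\Delta_k\sin\frac{\pi k}n\ge-\frac{\pi^2}{n^2}\xi.$$

Thus $\xi(t)>n\delta$ for $t<T_*$.

Suppose that nearest-integer rounding gives the identity, and put $\bar s=(1/2-\theta)/\gamma$. The numbers $(-1)^k(s_k-\bar s)$ are then nonnegative and sum to $n\delta$. Moreover, $\Delta_k\le(-1)^k(s_k-\bar s)$. Hence $\xi\le n\delta$, which forces $t\ge T_*$. ∎

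The choice $\gamma_{\min}=\gamma_0$ covers every nondecreasing gain schedule. For this choice the instance has $B=O(n+T_*)$, so the bound in Theorem 1 is $O(T_*)$ whenever $1/(\gamma_0\delta)\ge n$.

The same lemmas also sharpen [5, Th. 2] for the original network.

*Theorem 3:* Consider (4) with any $\mathbf c$ and $q>0$. Let $\mathbf x^q$ minimize $\frac q2\|\mathbf x\|^2+\langle\mathbf c,\mathbf x\rangle$ over the doubly stochastic matrices. Let $R$ be the distance from $\mathbf z(0)$ to the equilibrium set, and put $T_0=R\sqrt{n/2}$. Then

$$\|\mathbf x(t)-\mathbf x^q\|\le\sqrt n\,e^{-\mu(t-T_0)},\qquad t\ge T_0.$$

If $q\le\delta$ and $t>T_0$, the output has a rounding and every rounding solves (1). If $\mathbf z(0)=\mathbf 0$ and $0\le c_{ij}\le C$, then $T_0\le n(1+C/q)/2$.

*Proof:* The optimality conditions give $\mathbf x^q=(\mathbf A^T\mathbf z^*-\mathbf c/q)_+$ for some $\mathbf z^*$. All entries are at most $1$, so $\mathbf z^*$ is an equilibrium.

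Network (4) is the gradient flow of the convex function $\Phi=H-\min_{\mathbf z}H$, where now $\mathbf a=\mathbf A^T\mathbf z-\mathbf c/q$. Also, $\dot\rho=-2\|\mathbf D\mathbf A^T\mathbf r\|^2$. For any equilibrium $\hat{\mathbf z}$, the function $t^2\rho+2t\Phi+\|\mathbf z-\hat{\mathbf z}\|^2$ has derivative

$$t^2\dot\rho+2\Phi-2\langle\mathbf r,\mathbf z-\hat{\mathbf z}\rangle\le0.$$

This gives the classical estimate $\|\mathbf r(t)\|\le R/t$ (cf. [21]). Thus $\rho<2/n$ for $t>T_0$, and Lemma 1 gives the claim on roundings.

By Lemma 2, $\dot\rho\le-2\mu\rho$ after $T_0$. So $\mathbf z$ converges to an equilibrium $\mathbf z_\infty$, with $\|\mathbf z-\mathbf z_\infty\|\le\|\mathbf r\|/\mu$. Since $g$ is nondecreasing and $1$-Lipschitz, any two states satisfy $\|\mathbf x-\mathbf x'\|^2\le\langle\mathbf r-\mathbf r',\mathbf z-\mathbf z'\rangle$. Hence every equilibrium outputs $\mathbf x^q$, and

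$$\|\mathbf x-\mathbf x^q\|^2\le\rho/\mu\le ne^{-2\mu(t-T_0)}.$$

Finally, let $0\le c_{ij}\le C$. Every row and column of $\mathbf x^q$ has a positive entry. So all $u_i^*$ and $-v_j^*$ lie in $[-\max_jv^*_j,\max_iu_i^*]$, an interval of length at most $1+C/q$. Subtracting its midpoint from $\mathbf u^*$ and adding it to $\mathbf v^*$ gives an equilibrium of norm at most $\sqrt{2n}\,(1+C/q)/2$. ∎

## V. Worst-Case Examples

The following two analytic examples show that the time $nC/(2q)$ and the rate $\mu$ in Theorem 3 are sharp.

*Example 1:* Let $n=2p+1$, with indices $0,\dots,2p$, and put $I=\{1,\dots,p\}$ and $J=\{p+1,\dots,2p\}$. Given $C\ge3\delta>0$, set $c_{00}=C-3\delta$. Set $c_{ii}=c_{0i}=0$ for $i\in I$ and $c_{jj}=c_{j0}=0$ for $j\in J$. All other costs are $C$.

Compare a permutation with the identity, one cycle at a time. A cycle of length $\ell\ge2$ that avoids $0$ adds $\ell C$ to the cost. A cycle through $0$ adds $3\delta$ if $\ell=2$, and at least $(\ell-3)C+3\delta$ if $\ell\ge3$, with equality for $0\to1\to2p\to0$. So the identity is the unique solution, and the gap is $\delta$.

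For $i\in I$ and $j\in J$, define

$$\bar u_0=\bar v_0=\frac{2+t}n,\qquad\bar u_i=\bar v_j=1+\frac{t-1}n,\qquad\bar v_i=\bar u_j=-\frac tn.$$

While $2+2t/n\le(C-3\delta)/q$, the only nonzero outputs are $x_{0i}=x_{j0}=2/n$ and $x_{ii}=x_{jj}=1-1/n$. Substitution shows that $\bar{\mathbf z}(t)$ then solves (4), and that $\bar{\mathbf z}(k\beta)$ solves its discrete-time version.

Both versions are nonexpansive, being the gradient flow of a convex function and its gradient iteration with $\beta<2/\|\mathbf A\|^2$. The trajectory from $\mathbf 0$ therefore stays within $\|\bar{\mathbf z}(0)\|\le\sqrt{2n}$ of $\bar{\mathbf z}$. Hence its entry $x_{00}$, which equals $1$ in the solution, is still $0$ for all

$$t\le\frac n2\Bigl(\frac{C-3\delta}q-2-2\sqrt n\Bigr).$$

For odd $n$, any admissible $q$, and $C/\delta\to\infty$, the worst-case time for (4) to reach an optimal rounding from $\mathbf 0$ is thus $(1+o(1))\,nC/(2q)$. On this instance the discrete-time IDNN needs $\Omega(n^2C/\delta)$ steps. Network (6), with $\beta=1/(3n)$ and the standard initial state, needs $O(n^3\log(n+C/\delta))$.

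*Example 2:* Give cost $0$ to the entries $(1,1),(2,1),(2,2),\dots,(n,n)$, labeled $k=1,\dots,2n-1$, and a large cost to all others. The identity is the unique solution. The labeled entries form a path, so $\mathbf z(0)$ can be chosen to give $d_k=\frac12(-1)^k\sin(k\pi/(2n))$.

While the other outputs vanish, (4) gives

$$\dot d_k=-(d_{k-1}+2d_k+d_{k+1})=-\mu d_k,\qquad d_0=d_{2n}=0.$$

This trajectory is bounded, so the other outputs vanish forever if their cost is large enough. Hence $\|\mathbf x(t)-\mathbf x^*\|=e^{-\mu t}\|\mathbf x(0)-\mathbf x^*\|$. The rate $\mu$ is attained, and the output of the IDNN never becomes exact.

## VI. Conclusion

Adding one feedback-controlled neuron to the IDNN removes the need to choose $q$. For problems with a unique solution, the resulting continuous-time and discrete-time networks are stable and give the exact solution in a time logarithmic in the cost gap. With a fixed admissible $q$, the worst-case time is at least inversely proportional to the gap.

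Some limitations remain. With ties, the networks need a rounding step or, for integer costs, a random perturbation. The permitted step size is a third of that in [5]. The lower bound in Theorem 2 concerns only continuous-time dynamics of the form (5) with gain bounded below. The analysis assumes exact arithmetic and does not cover noise or delays.
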